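# Root-$N$ Stationarity for Split Federated Learning via Data Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

Split federated learning (SFL) minimizes a single-expectation compositional objective. Its convergence theory draws a fresh minibatch at every step, although each client owns a fixed dataset. This paper asks how much data the objective really requires. Checking that one point is $\epsilon$-stationary takes about $\epsilon^{-2}$ samples, whereas the standard dimension-free bound for finding such a point is $\epsilon^{-3}$. We close this gap for a broad class of high-dimensional data, with no condition on the architecture beyond bounded gradient differences and differentiability. Suppose that the two parts of a data string, wherever it is cut, interact only through a hidden state whose values have probability at least $1/S$. Product distributions, their mixtures, and hidden Markov models are examples. We show that $\tilde O(S(K+\epsilon^{-2}))$ samples suffice across $K$ arbitrarily heterogeneous clients. The bound is independent of the number of parameters, the smoothness constant, and the initial gap. It is only polylogarithmic in the data dimension, and its exponent in $\epsilon$ is optimal. The method trains on mosaics spliced from a few real samples. Its analysis rests on a new isoperimetric inequality, which shows that splicing repairs a reused dataset at a cost nearly linear in the information leaked. The result is statistical: the method is not computationally efficient.

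## 1 Introduction

Federated learning trains one model on data held by many clients (McMahan et al., 2017). Split learning divides the model at a cut layer, so that clients run only its first part (Gupta and Raskar, 2018). SFL does both (Thapa et al., 2022). Anonymous (2027) formulate SFL as the single-expectation compositional problem

$$\min_{x_c,x_s}\;F(x_c,x_s)=\frac1K\sum_{k=1}^K\mathbb E_{\xi\sim\pi_k}\Big[f^{(k)}\big(g^{(k)}(x_c;\xi),x_s;\xi\big)\Big],\tag{1}$$

and prove $O(1/\sqrt T)$ bounds on the squared gradient norm for its two main variants.

These guarantees consume $O(\epsilon^{-4})$ independent samples to reach $\|\nabla F\|\le\epsilon$. Variance reduction lowers this to $O(\epsilon^{-3})$ (Fang et al., 2018). The familiar routes to $\epsilon^{-2}$ restrict the model to be convex, generalized linear, or low-dimensional. A split neural network is none of these.

We take a different route: **structure in the data can replace structure in the model, even when the data distribution is far too large to learn.** With $N$ samples in total, we obtain

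$$\mathbb E\|\nabla F(\hat x)\|^2=\tilde O\big(S\sigma^2/N\big),\tag{2}$$

where $\sigma$ bounds the spread of the per-sample gradients and $S$ measures dependence across cuts of the data string.

**Technical challenges.** Each reuse of a dataset makes later iterates depend on it. Over a long run, the information leaked can far exceed one bit per sample. All real samples may then be atypical for the current iterate, and reweighting them need not help. Nor can we fit the distribution and draw new samples, since this takes $\Omega(m)$ samples even for $m$ independent bits.

**Why does recombination help?** We prove that after $\ell$ bits have leaked about a small pool of samples, a string with *exactly* the population law can be assembled from $\tilde O(\ell+1)$ pieces of the pool. The learner does not know which pieces to use, but it has only $\tilde O(\ell+1)$ bits to learn. It learns them from a second dataset, which it consults half as often. That dataset consults a third, and so on.

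Our contributions are as follows.

- **An isoperimetric inequality for mosaics (Sec. 4.2).** It bounds the number of pieces independently of the string length.
- **Adaptive reuse of data (Sec. 4.3).** We answer $T$ adaptive statistical queries with mean squared error $\tilde O(S\log^3(2T)/N)$.
- **Near-optimal sample complexity (Secs. 4.4 and 5).** We prove Eq. 2 and a lower bound of order $\sigma^2/N$. The upper bound extends to misspecified data and to rapidly mixing Markov random fields.

Sec. 2 discusses earlier work, and Sec. 3 describes the setting and method. Sec. 4 states the results, Sec. 5 gives examples, and Sec. 6 discusses limitations. All proofs are in the appendices.

## 2 Related Work

**Theory for SFL.** Han et al. (2024) and Anonymous (2027) analyze SFL-V1 and SFL-V2 with unbiased stochastic gradients. Dachille et al. (2024) study the choice of cut layer. When minibatches are drawn from a fixed dataset, such results concern the empirical objective. Ours concern the population objective.

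**Theory for stationary points.** Table 1 lists representative sample bounds. Arjevani et al. (2023) prove that $\epsilon^{-3}$ is optimal for mean-square smooth stochastic first-order oracles. Chen et al. (2026) prove oracle lower bounds with reusable samples. These bounds count oracle calls, so they do not conflict with Eq. 2. Uniform convergence cannot give Eq. 2 in general, because it already fails for data made of independent bits (Shalev-Shwartz et al., 2009).

Table 1: Samples sufficient for population $\epsilon$-stationarity, for fixed $K$ and fixed regularity constants. Here $d$ is the number of parameters and $m$ is the data dimension.

| Work | Model | Data | Samples |
|---|---|---|---|
| Anonymous (2027) | smooth | any | $O(\epsilon^{-4})$ |
| Fang et al. (2018) | smooth | any | $O(\epsilon^{-3})$ |
| Mei et al. (2018) | smooth, bounded domain | light-tailed gradients | $\tilde O(d\epsilon^{-2})$ |
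| Foster et al. (2019) | convex | any | $\tilde O(\epsilon^{-2})$ |
| Arora et al. (2023) | generalized linear | any | $\tilde O(\epsilon^{-2})$ |
| Learning the law in total variation | general | independent bits | $O(m\epsilon^{-2})$ |
| **This work** | general | cut profile $(S,0)$ | $S\epsilon^{-2}\,\mathrm{polylog}(mS/\epsilon)$ |

**Adaptive data analysis.** Differential privacy answers $T$ adaptive queries to accuracy $\alpha$ with $\tilde O(\sqrt T/\alpha^2)$ samples (Dwork et al., 2015; Bassily et al., 2016). The factor $\sqrt T$ is necessary for unrestricted high-dimensional data (Steinke and Ullman, 2015). We borrow multiplicative weights over data distributions from Hardt and Rothblum (2010), and the use of mutual information from Russo and Zou (2016). Feldman et al. (2017) estimate gradients by statistical queries.

**Recombination and concentration.** Our mosaic law is a variant of the copying model of Li and Stephens (2003). Splicing samples is also a known augmentation (Yun et al., 2019), including in split learning (Baek et al., 2022). Lemma 4.3 is related to Talagrand's (1995) control by several points, but it counts contiguous pieces instead of unmatched coordinates. Our sequential coupling follows the method of Marton (1996).

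## 3 Formulation

### 3.1 Compositional Objective and Data Model

A data point, including its label, is a string $\xi\in\Sigma^m$ over an alphabet of size $q\ge2$. Client $k$ holds $n$ independent samples from an unknown law $\pi_k$. Different clients' samples are independent, and $N=Kn$. For a split mask $\omega\in\{0,1\}^d$, write

$$F^{(k)}(x;\xi)=f^{(k)}\big(g^{(k)}(\omega\odot x;\xi),(\mathbf 1-\omega)\odot x;\xi\big).$$

The learner knows these maps and can evaluate them on any string. Logarithms are natural, $c$ denotes a universal constant that may change between lines, and

$$\Lambda=\log(e\,mqN).$$

**Definition 3.1 (Cut profile).** A law $\pi$ on $\Sigma^m$ has *cut profile* $(S,R)$ if there is a law $\nu$ with the following two properties.

1. $\log\sum_\xi\pi(\xi)^2/\nu(\xi)\le R<\infty$.
2. For each $0\le i<m$, there are finitely many laws $\nu_{i,s}$ on $\Sigma^{m-i}$ and weights $w_{i,s}(\xi_{\le i})\ge0$, summing to one over $s$, such that
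$$\nu(\,\cdot\mid\xi_{\le i})=\sum_sw_{i,s}(\xi_{\le i})\,\nu_{i,s},\qquad \mathbb E_{\xi\sim\pi}\,w_{i,s}(\xi_{\le i})\ge\frac1S .$$

The main case is $\nu=\pi$ and $R=0$. There $s$ is a hidden state at cut $i$, and $w_{i,s}$ is its posterior probability. The parameter $R$ allows misspecification. The definition implies that each cut has at most $S$ states.

### 3.2 Algorithmic Formulation

**Tests and models.** A *test* is a function $\phi:[K]\times\Sigma^m\to[-1,1]$. Its population value is $\pi\phi=\frac1K\sum_k\mathbb E_{\pi_k}\phi(k,\cdot)$.

A *model* is a list $H=(H_1,\dots,H_M)$ of laws on $\Sigma^m$. Entry $u$ belongs to a client $k_u$, and all clients own equally many entries. The model's value on a test is $H\phi=\frac1M\sum_u\mathbb E_{H_u}\phi(k_u,\cdot)$. To *tilt $H$ by $(\phi,y)$* is to replace every entry by

$$H_u^+(z)\propto H_u(z)\exp\big((y-H\phi)\,\phi(k_u,z)\big).\tag{3}$$

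**Mosaics.** Let $b=\lceil16S\Lambda\rceil$. A *pool* is a tuple $X=(X^1,\dots,X^b)$ of strings, called its rows. A *piece* of a string $z$ is an interval on which $z$ agrees with a single row, except possibly at the last position of the interval. Let $\mathrm{pc}(z,X)\in\{1,\dots,m\}$ be the least number of pieces that partition $[m]$. The *mosaic law* is

$$\mathrm{Mos}_X(z)\propto(2mbq)^{-\mathrm{pc}(z,X)}.$$

**The cascade.** To answer $T=2^{J-1}$ tests, we divide the data among $J$ levels. A *unit* consists of $b+2$ samples of one client, arranged as a pair $(\xi_u,\xi_u')$ and a pool $X_u$. Each level receives $M=K\lfloor n/(J(b+2))\rfloor$ units, equally many from each client. Its model starts at

$$H_u=\Big(1-\frac1N\Big)\frac{\delta_{\xi_u}+\delta_{\xi'_u}}2+\frac1N\,\mathrm{Mos}_{X_u}.\tag{4}$$

External tests go to level 1. Every level $j$ follows two rules.

1. On receiving a test $\phi$, it replies with its current $H\phi$, rounded to the nearest multiple of $1/N$.
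2. After every second reply, it picks one of the last two tests by a fair coin and forwards it to level $j+1$. It then tilts its model by that test and the reply it receives.

Level $j$ thus receives $T_j=T/2^{j-1}$ tests. Level $J$ receives one test and forwards nothing.

**The outer loop.** Let $T$ be the least power of two with $T\ge Nm\log q$. Fix a string $\xi_0$ and set $B=\sqrt{2\log N}$. Let $h_1=(h_{1,k})_{k\le K}$ be the model whose entries are uniform on $\Sigma^m$. Write $F_h$ for Eq. 1 with each $\pi_k$ replaced by the corresponding entry of $h$. With $\sigma$ as in Assumption 4.1, repeat the following for $t=1,\dots,T$.

1. Find $x_t$ with $\|\nabla F_{h_t}(x_t)\|\le\sigma/\sqrt N$, using any solver.
2. Draw uniform signs $v_t\in\{\pm1\}^d$ and form the test
$$\phi_t(k,\xi)=\mathrm{clip}_{[-1,1]}\frac{\langle v_t,\nabla F^{(k)}(x_t;\xi)-\nabla F^{(k)}(x_t;\xi_0)\rangle}{\sigma B}.$$
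3. Obtain the cascade's reply $y_t$, and tilt $h_t$ by $(\phi_t,y_t)$ to get $h_{t+1}$.

The output $\hat x$ is a uniformly random iterate $x_t$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1 (Bounded gradient spread).** Each $F^{(k)}(\cdot\,;\xi)$ is continuously differentiable and bounded below. There is $\sigma>0$ such that, for all $k,x$ and all $\xi,\xi'\in\Sigma^m$,
$$\|\nabla F^{(k)}(x;\xi)-\nabla F^{(k)}(x;\xi')\|\le\sigma .$$

**Assumption 4.2 (Cut profile).** Each $\pi_k$ has cut profile $(S,R)$.

Neither assumption compares different clients. The method uses $S$, but it does not know $R$, $\nu$, or the hidden states. Step 1 of the outer loop is always feasible: one can take a minimizer of the coercive function $F_h(x)+\sigma\sqrt{(1+\|x\|^2)/N}$.

### 4.2 Repairing a Reused Dataset

Fix $\nu$ and $w$ as in Definition 3.1. Call a pool *covering* if its rows lie in the support of $\nu$ and
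$$\sum_{r=1}^bw_{i,s}(X^r_{\le i})\ge8\quad\text{for all }i,s.$$

**Lemma 4.3 (Isoperimetry for Mosaics).** *Let $\mathcal A$ be a set of covering pools and $\mathcal B$ a set of strings, with $\nu^{\otimes b}(\mathcal A)\nu(\mathcal B)>0$. Then there are $X\in\mathcal A$ and $z\in\mathcal B$ with*
$$\mathrm{pc}(z,X)\le1+3\log\frac1{\nu^{\otimes b}(\mathcal A)\,\nu(\mathcal B)} .$$

The proof is in Appendix B. The bound does not involve $m$. We use it to show that an accurate model stays close to the initial one after the data have been used.

**Proposition 4.4 (Repair).** *Let Assumption 4.2 hold and let $n\ge J(b+2)$. Let $\mathcal D$ be the data of one level, $H$ its initial model, and $W$ any random variable. There is a model $H'$, determined by $(\mathcal D,W)$, such that*
$$\sum_{u=1}^M\mathbb E\,\mathrm{KL}(H'_u\|H_u)\le c\Lambda^3(1+SR)\big(I(W;\mathcal D)+1\big),\tag{5}$$
*and $\mathbb E(H'\phi-\pi\phi)^2\le1/M$ for every test $\phi$ determined by $W$.*

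The proof is in Appendix C. The model $H'$ depends on the unknown laws and is used only in the analysis. Its accuracy is that of $M$ fresh samples, however large the leak.

### 4.3 Convergence for Adaptive Queries

**Theorem 4.5 (Adaptive Reuse).** *Let Assumption 4.2 hold, $T=2^{J-1}$, and $n\ge J(b+2)$. Let an analyst choose tests $\phi_1,\dots,\phi_T$ adaptively. The analyst may know every $\pi_k$, but sees the samples only through the cascade's replies $y_t$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,(y_t-\pi\phi_t)^2\le\frac{c\,S(1+SR)\,\Lambda^5J^3}{N}.$$

The proof is in Appendix D. The number of tests enters only through $J=1+\log_2T$.

### 4.4 Convergence for the SFL Objective

**Theorem 4.6 (Root-$N$ Stationarity).** *There are universal constants $c_0,c$ such that the following holds. Under Assumptions 4.1 and 4.2, if $n\ge c_0S\Lambda^2$, then*
$$\mathbb E\|\nabla F(\hat x)\|^2=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le\frac{c\,\sigma^2S(1+SR)\,\Lambda^9}{N}.\tag{6}$$
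*In particular, for $R=0$, a total of $\tilde O\big(S(K+\sigma^2/\epsilon^2)\big)$ samples gives $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.*

**Proposition 4.7 (Lower Bound).** *For every method, there is an instance satisfying both assumptions with $S=1$ and $R=0$ on which $\mathbb E\|\nabla F(\hat x)\|^2\ge\sigma^2/(6(N+2))$.*

Both proofs are in Appendix E. The lower bound is the classical one for estimating a mean. For fixed $S$ and $R$, finding a stationary point therefore needs no more data than estimating one gradient, up to logarithms.

**Cut-layer impact:** The network enters Eq. 6 only through $\sigma$. Suppose that $\|\nabla g\|\le C_g$, $\|\nabla f\|\le C_f$, and $f$ is $L_f$-smooth. Suppose also that changing the data string changes $g$, $\nabla g$, and $\nabla f$ by at most $\delta_g$, $\sigma_g$, and $\sigma_f$. The chain rule gives
$$\sigma\le C_f\sigma_g+(C_g+1)(L_f\delta_g+\sigma_f).$$
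This is the uniform analogue of the variance constant of Anonymous (2027). The smoothness of $F$ and the initial gap, which drive their iteration bounds, do not appear.

**Number of clients:** The squared error decreases as $1/(Kn)$, with no heterogeneity term. Once $K$ is large, each client needs only $O(S\Lambda^2)$ samples.

## 5 Examples

**Independent features.** A product law has profile $(1,0)$. Its entropy can be of order $m$, and it has order $m$ unknown parameters, while Eq. 6 depends only on $\log m$. The sample complexity is $\epsilon^{-2-o(1)}$ whenever $\log(mq)=\epsilon^{-o(1)}$, for fixed $K$ and $\sigma$.

**Mixtures.** A mixture of product laws with weights at least $1/S$ has profile $(S,0)$: take the component as the state. This includes quantized Gaussian mixtures with diagonal covariances. The components need not be separated or identifiable.

**Hidden Markov models.** Suppose that at each position, every reachable hidden state has probability at least $1/S$. Then the observed sequence has profile $(S,0)$. Transitions and emissions may be unknown and different at every position. No mixing is required.

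**Arbitrary data.** Every law has profile $(1,R)$, where $R$ is its order-two Rényi divergence from the nearest product law. The method adapts to $R$ automatically. Hence Eq. 6 always applies, and it charges for dependence between features instead of their entropy.

**Random fields.** A two-dimensional field can have large $S$. It can nevertheless be reduced to the product case.

**Corollary 5.1.** *Let Assumption 4.1 hold and let $0<\epsilon\le\sigma$. Let each $\pi_k$ be a positive Markov random field on a known graph of maximum degree $\Delta$. Suppose that every configuration of the neighbors of a site has probability at least $p$. Suppose also that $\tau$ systematic Gibbs sweeps from $\xi_0$ come within total variation $\epsilon/\sigma$ of $\pi_k$. Then*
$$\tilde O\big((\Delta+1)\,\tau p^{-1}(K+\sigma^2/\epsilon^2)\big)$$
*samples suffice for $\mathbb E\|\nabla F(\hat x)\|^2=O(\epsilon^2)$.*

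The proof is in Appendix F.

## 6 Discussion and Conclusion

For data with narrow cuts, the SFL objective can be made stationary at the rate of mean estimation, regardless of model size. A small dataset can support a very long adaptive computation if the learner recombines its samples.

**Limitation 1 (computation).** The method maintains distributions on $\Sigma^m$, so a direct implementation takes exponential time. We make no claim about communication, or about SFL-V1 and SFL-V2 run on the raw samples.

**Limitation 2 (assumptions).** The coordinate order must be given, and the gradient bound must hold on synthetic strings too. For strongly dependent data, $S$ or $R$ can be so large that Eq. 6 does not improve on $\epsilon^{-3}$.

**Limitation 3 (sharpness).** We have not optimized the logarithms or proved the dependence on $S$ and $R$ optimal. Theorem 4.5 controls the average error over the tests, not the largest error.

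## 7 AI Disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Organization of the Appendix

- Appendix B proves Lemma 4.3.
- Appendix C proves Proposition 4.4.
- Appendix D proves Theorem 4.5.
- Appendix E proves Theorem 4.6 and Proposition 4.7.
- Appendix F proves Corollary 5.1.

## B Proof of Lemma 4.3

*Proof.* For a pool prefix $Y$ and a string prefix $z$, put
$$\alpha(Y)=\nu^{\otimes b}(\mathcal A\mid Y),\qquad\beta(z)=\nu(\mathcal B\mid z).$$
Both are defined as zero on prefixes of probability zero. They are martingales as positions are revealed. In particular, an incomplete prefix with positive value can be extended by one position without decreasing its value.

Suppose $Y$ and $z$ have length $i<m$, with $\alpha=\alpha(Y)>0$ and $\beta=\beta(z)>0$. We extend both so that $z$ gains one piece and one of two things happens:

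- the product $\alpha\beta$ grows by a factor of at least $3/2$; or
- both prefixes reach length $m$ with positive values.

Start from the empty prefixes. Since $\alpha\beta\le1$ and $1/\log(3/2)<3$, repeating this step proves the lemma.

**Step 1: a stopping rule.** Scan a suffix $y\in\Sigma^{m-i}$ at times $t=0,1,\dots$, and let $z_t$ be $z$ followed by $y_{\le t}$. Declare $y$ *failed* if $\beta(z_t)<\beta/2$. Otherwise, declare it *ready* if $i+t=m$, or if $\beta(z_ta)\ge2\beta$ for some symbol $a$. Stop at the first declaration.

The stopped value is less than $2\beta$, since otherwise the scan would have stopped one step earlier. Optional stopping under $\nu(\cdot\mid z)$ gives
$$\beta\le2\beta\Pr(\text{ready})+\tfrac\beta2\big(1-\Pr(\text{ready})\big).$$
Hence $\Pr(\text{ready})\ge1/3$, and some state $s$ has $\nu_{i,s}(\text{ready})\ge1/3$.

**Step 2: some row is likely to be ready.** Draw the rest of the pool from $\nu^{\otimes b}(\cdot\mid Y)$, and apply the same scan to each row's suffix. The suffixes are independent, and row $r$ is ready with probability at least $w_{i,s}(Y^r)/3$. Since $\alpha>0$, the prefix $Y$ extends to a covering pool, so these weights sum to at least $8$. The event $\mathcal E$ that all rows fail therefore has probability at most $e^{-8/3}<1/12$.

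**Step 3: the case $\Pr(\mathcal A\cap\mathcal E^c)\ge3\alpha/4$.** On $\mathcal E^c$, reveal the pool up to the first time $\tau$ at which some row is ready. The revealed prefix $Y_\tau$ satisfies
$$\mathbb E[\alpha(Y_\tau)\mathbf 1_{\mathcal E^c}]=\Pr(\mathcal A\cap\mathcal E^c).$$
Choose an outcome with $\alpha(Y_\tau)\ge3\alpha/4$, and let $z$ copy a ready row for these $\tau$ positions.

If this reaches length $m$, both values are positive. Otherwise, append to $z$ a symbol that raises its value to at least $2\beta$. Extend the pool by one position without decreasing its value. We have added one piece, and the product is at least $\frac32\alpha\beta$.

**Step 4: the case $\Pr(\mathcal A\cap\mathcal E)>\alpha/4$.** On $\mathcal E$, reveal the pool up to the time $\tau\ge1$ of the last failure. Then $\mathbb E[\alpha(Y_\tau)\mathbf 1_{\mathcal E}]>\alpha/4$. Since $\Pr(\mathcal E)<1/12$, some outcome has $\alpha(Y_\tau)\ge3\alpha$.

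Let $z$ copy a last-failing row for $\tau-1$ positions. Its value is still at least $\beta/2$. Append a symbol that does not decrease this value. Again we have added one piece, and the product is at least $\frac32\alpha\beta$. ∎

## C Proof of Proposition 4.4

Lemma C.1 turns Lemma 4.3 into a coupling. Lemma C.2 shows that a choice between two real samples absorbs most of a small leak, so that a mosaic is rarely needed. We then apply both lemmas unit by unit.

### C.1 Useful Lemmas

**Lemma C.1.** *Let $Q$ be a law on pools and $\mu$ a law on strings, with*
$$\kappa:=\mathrm{KL}(Q\|\nu^{\otimes b})+\mathrm{KL}(\mu\|\nu)+2<\infty.$$
*There is a coupling of $X\sim Q$ and $Z\sim\mu$ such that*
$$\mathbb E\,\mathrm{pc}(Z,X)\le2+3\kappa\log m+m\,Q(\text{not covering}).$$

*Proof.* We match probability mass greedily. Suppose that mass $v>0$ of $Q$ remains unmatched on covering pools. Let $\mathcal A$ be its support, and let $\mathcal B$ be the support of the unmatched part of $\mu$. Then $Q(\mathcal A)\ge v$ and $\mu(\mathcal B)\ge v$.

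Data processing gives
$$Q(\mathcal A)\log\frac1{\nu^{\otimes b}(\mathcal A)}\le\mathrm{KL}(Q\|\nu^{\otimes b})+\log2,$$
and likewise for $\mu$ and $\mathcal B$. Lemma 4.3 therefore supplies a pair with $\mathrm{pc}\le\min\{m,1+3\kappa/v\}$. Match as much mass as possible on this pair. Each step exhausts an atom, so the process ends.

The bound is nonincreasing in $v$, so the total cost is at most
$$\int_0^1\min\{m,1+3\kappa/v\}\,dv\le2+3\kappa\log m.$$
Match the non-covering pools arbitrarily, at cost at most $m$ per unit of mass. ∎

**Lemma C.2.** *Let a pair of strings have law $P$, and let $\ell=\mathrm{KL}(P\|\pi\otimes\pi)<\infty$. There is a randomized rule that sees the pair, selects one member, and then accepts or rejects it, with the following properties.*

1. *The rejection probability $\delta$ is at most $8\ell$.*
2. *There is a law $\mu$ with $\delta\mu\le\pi$ such that replacing a rejected string by a draw from $\mu$ gives an output with law $\pi$.*
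3. *The KL divergence of the selection from a fair coin has expectation at most $18\ell$.*

*Proof.* In this proof, $\mathbb E$ is over independent $z,v\sim\pi$. Define
$$r(z,v)=\frac{P(z,v)+P(v,z)}{2\pi(z)\pi(v)},\qquad\rho(z)=\mathbb E_v\,r(z,v),\qquad\psi=\mathrm{clip}_{[-1/2,1/2]}(\rho-1).$$
Write $[a]=\min\{a^2,|a|\}$. We have $[t-1]\le3(t\log t-t+1)$ for $t\ge0$. Convexity of the right side gives
$$\mathbb E[r-1]\le3\ell,\qquad\mathbb E[\rho-1]\le3\ell,$$
where the brackets denote the function just defined. Each of $\psi^2$, $|\rho-1-\psi|$, and $|(\rho-1)\psi|$ is at most $[\rho-1]$. Since $\mathbb E\rho=1$, it follows that $|\mathbb E\psi|\le3\ell$.

Select the member $z$ with partner $v$ with probability $(1+\psi(v)-\psi(z))/2$. The selected string has density
$$\theta(z)=\mathbb E_v\,r(z,v)\big(1+\psi(v)-\psi(z)\big)$$
relative to $\pi$. Expanding,
$$\theta-1=(\rho-1-\psi)-(\rho-1)\psi+\mathbb E\psi+\mathbb E_v\big((r(\cdot,v)-1)\psi(v)\big).$$
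Also $|(r-1)\psi(v)|\le[r-1]+\psi(v)^2$. Hence $\mathbb E|\theta-1|\le3\ell+3\ell+3\ell+6\ell=15\ell$.

Accept the selected string $z$ with probability $\min\{1,1/\theta(z)\}$. Then $\delta=\frac12\mathbb E|\theta-1|\le8\ell$. Claim 2 holds with $\delta\mu=(1-\theta)_+\pi$, where $\mu$ is arbitrary if $\delta=0$.

Finally, the divergence of the selection from a fair coin is at most its $\chi^2$ divergence, which equals $(\psi(v)-\psi(z))^2$. The mean of this quantity under $P$ is at most
$$4\,\mathbb E\rho\psi^2\le4\,\mathbb E\psi^2+2\,\mathbb E|(\rho-1)\psi|\le18\ell.\qquad∎$$

### C.2 Formal Proof of Proposition 4.4

*Proof.* **Preliminaries.** The condition on $n$ gives $S\le b\le N$. We record three facts.

First, a piece is specified by its endpoint, its row, and its last symbol. So at most $(mbq)^r$ strings have $\mathrm{pc}=r$, and the normalizer of $\mathrm{Mos}_X$ is at most one. Therefore
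$$\log\frac1{\mathrm{Mos}_X(z)}\le\Lambda\,\mathrm{pc}(z,X).\tag{7}$$

Second, let $X\sim\pi_k^{\otimes b}$. Each sum $\sum_rw_{i,s}(X^r_{\le i})$ has independent terms in $[0,1]$ and mean at least $16\Lambda$. By the Chernoff bound, it falls below $8$ with probability at most $e^{-2\Lambda}$. Hence
$$\Pr(X\text{ is not covering})\le mS\,e^{-2\Lambda}\le\frac1{mN}.\tag{8}$$

Third, let $\nu_k$ be the reference law of client $k$. For any law $Q$ on $a$-tuples of strings, the variational formula for KL divergence gives
$$\mathbb E_Q\log\frac{\pi_k^{\otimes a}}{\nu_k^{\otimes a}}\le\mathrm{KL}(Q\|\pi_k^{\otimes a})+aR.$$
Therefore
$$\mathrm{KL}(Q\|\nu_k^{\otimes a})\le2\,\mathrm{KL}(Q\|\pi_k^{\otimes a})+aR.\tag{9}$$

**Step 1: construction.** Process the units in order. For unit $u$, let $P_u$ be the conditional law of its pair given $W$ and the earlier units. Let $Q_u$ be the conditional law of its pool given these variables and its pair. Put
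$$\ell_u=\mathrm{KL}(P_u\|\pi_{k_u}^{\otimes2}),\qquad\ell_u'=\mathrm{KL}(Q_u\|\pi_{k_u}^{\otimes b}).$$
The chain rule gives
$$\sum_u\mathbb E(\ell_u+\ell_u')=I(W;\mathcal D).\tag{10}$$

Apply Lemma C.2 to $P_u$, obtaining $\delta_u$ and $\mu_u$. If the rule accepts, let $Z_u$ be the selected string. If it rejects, draw $Z_u$ given $X_u$ from the coupling of $Q_u$ and $\mu_u$ in Lemma C.1. All these choices use fresh auxiliary randomness. Let $H'_u$ be the law of $Z_u$ given $(\mathcal D,W)$.

**Step 2: accuracy.** Given $W$, the earlier units, and the pair, the rejection decision is independent of $X_u$. So $Z_u$ has law $\mu_u$ on rejection. It follows that $Z_u$ has law $\pi_{k_u}$ given $W$, the earlier units, and $Z_1,\dots,Z_{u-1}$.

Given $W$, the $Z_u$ are therefore independent population samples. For a test determined by $W$,
$$H'\phi=\mathbb E\Big(\frac1M\sum_u\phi(k_u,Z_u)\,\Big|\,\mathcal D,W\Big).$$
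Jensen's inequality now gives $\mathbb E(H'\phi-\pi\phi)^2\le1/M$.

**Step 3: divergence.** Both $H_u$ and $H'_u$ arise by selecting a member of the pair, deciding whether to reject it, and drawing a replacement on rejection. For $H_u$, these stages use a fair coin, a coin of bias $1/N$, and $\mathrm{Mos}_{X_u}$.

A coin of bias $p$ has divergence at most $p\log N+2/N$ from a coin of bias $1/N$. The chain rule, data processing, Lemma C.2, and Eq. 7 give
$$\mathbb E\,\mathrm{KL}(H'_u\|H_u)\le\mathbb E\Big(18\ell_u+\Lambda\delta_u+\frac2N\Big)+\Lambda\,\mathbb E\big(\mathbf 1_{\rm reject}\,\mathrm{pc}(Z_u,X_u)\big).\tag{11}$$

When $\delta_u>0$, we have $\mathrm{KL}(\mu_u\|\pi_{k_u})\le\log(1/\delta_u)$. By Eq. 9, the constant in Lemma C.1 then satisfies
$$\kappa\le2\ell'_u+2\log(1/\delta_u)+(b+1)R+2.$$
Use Lemma C.1, Eq. 8, and the inequality $\delta\log(1/\delta)\le\delta\log N+1/N$. For the terms involving $\ell'_u$ or non-covering pools, bound the rejection indicator by one. This yields
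$$\mathbb E\big(\mathbf 1_{\rm reject}\,\mathrm{pc}(Z_u,X_u)\big)\le c\Lambda\,\mathbb E\Big(\ell'_u+\delta_u(\Lambda+bR)+\frac1N\Big).$$
Substitute this into Eq. 11 and sum over the $M\le N$ units. Since $\delta_u\le8\ell_u$ and $b\le17S\Lambda$, Eq. 10 gives Eq. 5. ∎

## D Proof of Theorem 4.5

We first record the standard multiplicative-weights inequality. The coefficient of its first term on the right is exactly one, so errors will add across levels instead of multiplying.

**Lemma D.1.** *Let a model $H$ with $M$ entries be tilted successively by $(\phi_t,y_t)$. Let $a_t$ be its value on $\phi_t$ just before the $t$-th tilt. For every model $H'$ with the same client assignment,*
$$\sum_t(a_t-H'\phi_t)^2\le\sum_t(y_t-H'\phi_t)^2+\frac2M\sum_u\mathrm{KL}(H'_u\|H_u),$$
*where $H_u$ are the initial entries.*

*Proof.* Put $a'_t=H'\phi_t$. By Hoeffding's lemma, the $t$-th tilt changes the average divergence from $H'$ by at most
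$$(y_t-a_t)(a_t-a'_t)+\tfrac12(y_t-a_t)^2=\tfrac12(y_t-a'_t)^2-\tfrac12(a_t-a'_t)^2.$$
Sum over $t$ and use that the final divergence is nonnegative. ∎

*Proof of Theorem 4.5.* Let $e_j^2$ be the expected squared error of the unrounded values of level $j$, averaged over its $T_j$ tests.

**Step 1: the last level.** The single test of level $J$ is independent of that level's data. Eq. 4 gives $e_J\le M^{-1/2}+2/N$.

**Step 2: the leak.** Fix $j<J$, and let $\mathcal D_j$ be the data of level $j$. Let $W$ consist of:

- the analyst's randomness;
- the data of levels $1,\dots,j-1$;
- the coins of levels $1,\dots,j$;
- all replies of level $j$.

The analyst and the earlier levels interact with the remaining levels only through these replies. So $W$ determines every test that level $j$ receives or forwards. The first three items are jointly independent of $\mathcal D_j$. Hence
$$I(W;\mathcal D_j)\le T_j\log(2N+1)\le2T_{j+1}\Lambda.$$
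Let $H'$ be the model given by Proposition 4.4 for $(\mathcal D_j,W)$.

**Step 3: the recursion.** Consider vectors indexed by the $T_{j+1}$ forwarded tests, with the norm
$$\|a\|_*^2=\frac1{T_{j+1}}\,\mathbb E\sum_ta_t^2.$$
Let $a$ list the unrounded values of level $j$, and $y$ the replies of level $j+1$. Let $a'$ list the values of $H'$, and $p$ the population values.

Level $j$ uses the same model for both tests of a pair. Its coin is tossed after both errors are determined. Therefore $\|a-p\|_*=e_j$. We also have $\|y-p\|_*\le e_{j+1}+1/N$ and $\|a'-p\|_*\le M^{-1/2}$.

Lemma D.1 holds for every outcome, so it applies to the random model $H'$. With Eq. 5, it gives
$$\|a-a'\|_*^2\le\|y-a'\|_*^2+\frac{c\Lambda^3(1+SR)(2T_{j+1}\Lambda+1)}{MT_{j+1}}.$$
Taking square roots and using the triangle inequality,
$$e_j\le e_{j+1}+c\Lambda^2\sqrt{(1+SR)/M}.$$

**Step 4: summation.** It follows that $(e_1+1/N)^2\le cJ^2\Lambda^4(1+SR)/M$. Finally, $M\ge N/(2J(b+2))$ and $b+2\le19S\Lambda$. ∎

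## E Proofs of Theorem 4.6 and Proposition 4.7

*Proof of Theorem 4.6.* The outer loop has $J\le c\Lambda$. Thus $n\ge J(b+2)$ if $c_0$ is large enough, and the outer loop is an analyst to which Theorem 4.5 applies.

**Step 1: the outer model is accurate on its tests.** Apply Lemma D.1 to $h_t$ with comparator $(\pi_1,\dots,\pi_K)$. Each initial divergence is at most $m\log q$. Since $T\ge Nm\log q$,
$$\frac1T\sum_t\mathbb E(h_t\phi_t-\pi\phi_t)^2\le\frac1T\sum_t\mathbb E(y_t-\pi\phi_t)^2+\frac2N\le\frac{cS(1+SR)\Lambda^8}N.\tag{12}$$

**Step 2: the tests measure the gradient.** Condition on everything before $v_t$ is drawn, and set
$$G(k,\xi)=\sigma^{-1}\langle v_t,\nabla F^{(k)}(x_t;\xi)-\nabla F^{(k)}(x_t;\xi_0)\rangle .$$
For each $(k,\xi)$, Assumption 4.1 and Hoeffding's inequality give $\Pr(|G|>a)\le2e^{-a^2/2}$. Therefore
$$\mathbb E_{v_t}(G-B\phi_t)^2\le\int_0^\infty4a\,e^{-(B+a)^2/2}\,da\le4e^{-B^2/2}=\frac4N.$$

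Let $D_t=\nabla F_{h_t}(x_t)-\nabla F(x_t)$. The terms involving $\xi_0$ cancel, so $\langle v_t,D_t\rangle=\sigma(h_tG-\pi G)$. Also $\mathbb E_{v_t}\langle v_t,D_t\rangle^2=\|D_t\|^2$. Minkowski's inequality gives
$$\|D_t\|\le\sigma B\sqrt{\mathbb E_{v_t}(h_t\phi_t-\pi\phi_t)^2}+\frac{4\sigma}{\sqrt N}.$$

**Step 3: conclusion.** By the choice of $x_t$, we have $\|\nabla F(x_t)\|\le\|D_t\|+\sigma/\sqrt N$. Hence
$$\mathbb E\|\nabla F(x_t)\|^2\le2\sigma^2B^2\,\mathbb E(h_t\phi_t-\pi\phi_t)^2+\frac{50\sigma^2}N.$$
Average over $t$, and use Eq. 12 with $B^2\le2\Lambda$. ∎

*Proof of Proposition 4.7.* Take $m=d=1$, $\Sigma=\{0,1\}$, and $F^{(k)}(x;\xi)=x^2/2-\sigma x\xi$. Give every client the law $\mathrm{Bernoulli}(\theta)$, so that $\nabla F(x)=x-\sigma\theta$. Under the uniform prior on $\theta$, the expected posterior variance after $N$ samples is $1/(6(N+2))$. Every estimator has at least this mean squared error for some $\theta$. ∎

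## F Proof of Corollary 5.1

*Proof.* **Step 1: a product representation.** Fix a client. A *context* is a site together with a configuration of its neighbors. There are at most $m/p$ contexts. A *table* contains, for every context, $\tau$ independent draws from the conditional law of its site, independently across contexts. It is thus a string of length at most $m\tau/p$ with a product law.

Let $\mathcal G(U)$ be the result of $\tau$ Gibbs sweeps from $\xi_0$, where sweep $t$ reads the $t$-th entry of table $U$ for the current context. The map $\mathcal G$ is known. The losses $F^{(k)}(x;\mathcal G(U))$ satisfy Assumption 4.1 with the same $\sigma$. By the mixing assumption, their population gradient differs from $\nabla F$ by at most $\epsilon$ everywhere.

Theorem 4.6 with profile $(1,0)$ therefore gives $\mathbb E\|\nabla F(\hat x)\|^2=O(\epsilon^2)$ from $n_0=\tilde O(1+\sigma^2/(K\epsilon^2))$ independent tables per client.

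**Step 2: obtaining the tables.** Properly color the graph with $\Delta+1$ colors, and give each color its own group of $n_1$ samples. For the analysis, attach to every context an independent infinite stack of draws from its conditional law.

The sites of one color are conditionally independent given all other sites. So a sample in that color's group can be generated by first drawing the other sites, and then reading each site of that color from the next unused entry of its context's stack. The data thus reveal an initial segment of every stack.

Suppose $pn_1\ge2n_0\tau$. By the Chernoff bound, every stack of every client is read at least $n_0\tau$ times, except with probability $(Km/p)e^{-pn_1/8}$. Choose $n_1=\tilde O(n_0\tau/p)$ so that this probability is at most $\epsilon^2/\sigma^2$.

The first $n_0\tau$ entries of the stacks form $n_0$ independent tables. When they are all observed, run the method of Step 1 on them. Otherwise, output its first iterate $x_1$, which uses no data and satisfies $\|\nabla F(x_1)\|\le2\sigma$ by Assumption 4.1. This event adds at most $4\epsilon^2$ to the mean squared gradient. The total number of samples is $K(\Delta+1)n_1$, as claimed. ∎
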